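\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\bm{a}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}

\title{Approximate Nash Equilibria with Many Players and Few Actions:\\
A PTAS for Team Games and a Characterization by Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
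In a \emph{team game}, many players act independently but share a few objectives. Anagnostides et al.\ (EC '23) gave an FPTAS for Nash equilibria when a team faces one adversary, and asked whether a PTAS exists when both teams have several players. We show that it does, for teams of any size, if payoffs lie in $[0,1]$, expected payoffs are efficiently computable, and each player has a bounded number of actions. For $n$ players with $m$ actions each, where $m$ is arbitrary, we give a randomized algorithm that runs in time $m^{O(\log m)}\poly(n)$ at any fixed accuracy.

Both results come from a theorem about general games. Let $d$ be the largest number of players whose feasible payoffs contain a cube of side $\gamma$. With two actions per player and fixed $\gamma$ and $\epsilon>\gamma/2$, an $\epsilon$-Nash equilibrium can be found in randomized time $2^{O(d)}\poly(n)$. For fixed $\epsilon<\gamma/2$, the games over \emph{any} compact convex payoff set with this value of $d$ require $2^{\Omega(d)}$ payoff queries. More generally, for any fixed number of actions, the games over a given sequence of such payoff sets admit a randomized PTAS in the payoff-query model if and only if $d=O(\log n)$ at every scale $\gamma$.
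\end{abstract}

\section{Introduction}

Having many players is a severe obstacle to computing Nash equilibria. With two players, a constant additive approximation takes quasi-polynomial time~\cite{LMM}. With $n$ players and just two actions each, it is $\mathsf{PPAD}$-hard for succinct games~\cite{Rub15} and requires $2^{\Omega(n)}$ payoff queries~\cite{Rub16,BR}. The standard ways around this barrier restrict how actions determine payoffs. For example, one assumes that players are anonymous~\cite{DP} or have little effect on each other~\cite{AS}.

Team games~\cite{vSK} suggest restricting the players' \emph{interests} instead. In a contest between two organizations, the result may depend on the members' choices in an arbitrary way, but there is only one quantity that anybody cares about. Anagnostides, Kalogiannis, Panageas, Vlatakis-Gkaragkounis and McAleer~\cite{AKPVM} showed that the problem is $\mathsf{CLS}$-complete, and has an FPTAS, when one side is a single player. For general two-team zero-sum games they conjectured $\mathsf{PPAD}$-hardness and asked whether there is a PTAS. The conjecture has since been proved at inverse-polynomial accuracy~\cite{APSY,BCCH}, which leaves the PTAS question open. It is a special case of the following.

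\begin{question}\label{q:main}
Which patterns of interests make approximate Nash equilibria easy to compute, however many players there are and however their actions determine the outcome?
\end{question}

\subsection{Our Contributions}

We answer Question~\ref{q:main} for games with a bounded number of actions. Payoffs lie in $[0,1]$ and approximation is additive. The players' interests are described by the set $Z\subseteq[0,1]^n$ of feasible payoff vectors, which is the convex hull of the payoff vectors of the pure profiles. Let $\dim_\gamma(Z)$ be the largest number of coordinates on which the projection of $Z$ contains an axis-parallel cube of side $\gamma$. It counts the players whose payoffs can be raised or lowered by $\gamma$ independently of one another. We show that this number takes the place of the number of players.

\begin{theorem*}[Formal Versions in Theorems~\ref{thm:main} and~\ref{thm:lower}]
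Suppose that an $n$-player, $m$-action game has $\dim_\gamma(Z)\le d$, where $d\ge1$. Then a $((1-1/m)\gamma+\delta)$-Nash equilibrium can be computed from payoff queries in randomized time $2^{d\cdot\poly(m/\delta)}\poly(n)$. Conversely, fix $\eta\in(0,1/2)$. For every compact convex $Z$ with $\dim_\gamma(Z)=d$ large enough, finding a $(1/2-\eta)\gamma$-Nash equilibrium of two-action games with payoffs in $Z$ takes $2^{\Omega(d)}$ queries.
\end{theorem*}

For two actions, the bounds agree in the accuracy at which the problem becomes hard, and their exponents are both linear in $d$. They yield the following characterization.

\begin{theorem*}[Formal Version in Corollary~\ref{cor:char}]
Fix $m\ge2$ and compact convex sets $Z_n\subseteq[0,1]^n$. In the payoff-query model, the class of all $m$-action games with payoffs in $Z_n$ has a randomized PTAS if and only if $\dim_\gamma(Z_n)=O(\log n)$ for every fixed $\gamma>0$.
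\end{theorem*}

In a two-team zero-sum game $Z$ is a segment, so we may take $d=1$. For constant $d$ we also obtain a deterministic scheme, and we can handle large action sets.

\begin{theorem*}[Formal Version in Corollary~\ref{cor:teams}]
Consider a two-team zero-sum game with $n$ players, $m$ actions each, and payoffs in $[0,1]$. An $\epsilon$-Nash equilibrium can be computed deterministically with $2^{\poly(m/\epsilon)}n$ evaluations of the expected payoff. It can also be computed in randomized time $m^{\poly(1/\epsilon)\log m}\poly(n)$ with $m^{\poly(1/\epsilon)}n\log n$ payoff queries.
\end{theorem*}

For bounded $m$ this answers the question of~\cite{AKPVM}. An FPTAS is impossible even for $m=2$ unless $\mathsf{PPAD}$ is solvable in polynomial time~\cite{BCCH}. For unbounded $m$ we do not obtain a PTAS, but the dependence on $m$ is the same as in the best known bound for \emph{two} players. We know of no earlier approximation scheme for these games that is subexponential in $n$. Section~\ref{sec:apps} gives further applications, to elections, contests and spatial preferences under arbitrary outcome rules.

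The proof has three main steps. First, if everyone randomizes a little, only $O(d)$ players can have a substantial reason to depart from uniform play, since otherwise their payoffs would span a large cube. Hence there is an approximate equilibrium in which only $O(d)$ players are not uniform. Trying all such sets of players would cost $n^{O(d)}$. The second step uses an entropy argument to shorten this list to $2^{O(d)}$ sets, which can be read off from random profiles. Third, a volume argument shows that, on one of the listed sets, randomly chosen strategies form an approximate equilibrium with probability $2^{-O(d)}$.

\subsection{Further Related Work}

Team games with independent adversaries are studied in~\cite{HMN}. The hardness results~\cite{APSY,BCCH} build on the min-max reduction of Bernasconi and Castiglioni~\cite{BC}.

The idea that few players can be pivotal in the presence of noise comes from economics~\cite{FLP,ANS}. Theorem~\ref{thm:pivot} is a version in which each player looks at a different function of the profile. Our dimension is the fat-shattering dimension of $Z$, viewed as a class of functions on the players. That notion was introduced in learning theory~\cite{KS,ABCH}, and our extraction of a cube is in the spirit of Elton's theorem~\cite{Elton,MV}. Assos et al.~\cite{Assos} use a different fat-shattering dimension, defined on the actions of one player, to handle infinite action sets.

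Sampling from an equilibrium to simplify it is due to Lipton, Markakis and Mehta~\cite{LMM}. Babichenko, Barman and Peretz~\cite{BBP} sharpened it for many players, obtaining time $m^{O(n\log(nm))}$ in general and $2^{O(n\log\log n)}$ for bounded $m$. Arieli and Babichenko~\cite{AB} obtain $2^{O(n)}$ when a small fraction of the players may be unsatisfied. Our bounds replace $n$ by $d\le n$ and satisfy every player. Our lower bound amplifies that of~\cite{Rub16,BR}. The corresponding threshold $1/2$ for $\mathsf{PPAD}$-hardness of two-action graphical games was found by Deligkas et al.~\cite{DFHM}.

\section{Preliminaries}

\subsection{Games and Their Dimension}

A game has $n\ge2$ players, an action set $[m]$ with $m\ge2$ for each player, and payoffs $u=(u_1,\dots,u_n):[m]^n\to[0,1]^n$. Smaller action sets can be padded with duplicates. Every function on $[m]^n$ is extended to mixed profiles $x=(x_1,\dots,x_n)$ by taking its expectation under the product distribution. The \emph{regret} of player $i$ at $x$ is $\max_b u_i(b,x_{-i})-u_i(x)$. A profile is an \emph{$\epsilon$-Nash equilibrium} ($\epsilon$-NE) if every regret is at most $\epsilon$.

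In a \emph{$k$-team game} there are at most $k$ distinct functions among $u_1,\dots,u_n$. In a \emph{two-team zero-sum game} these functions are $U$ and $1-U$.

Our randomized algorithms access the game through \emph{payoff queries}, which return $u(\va)$ for a pure profile $\va$. They must succeed with probability at least $9/10$. A \emph{randomized PTAS} provides, for each fixed $\epsilon>0$, such an algorithm for $\epsilon$-NE with running time polynomial in $n$. Our deterministic algorithm works in the model of~\cite{AKPVM}.

\begin{assumption}[Polynomial Expectation Property~\cite{PR}]\label{ass:exp}
The game has a description $\mathcal I$, of length at least $n+m$, from which $u(x)$ can be computed exactly in polynomial time for rational $x$.
\end{assumption}

\begin{definition}[Dimension]
Let $Z\subseteq[0,1]^n$ be nonempty, compact and convex, and let $\gamma>0$. Then $\dim_\gamma(Z)$ is the largest size of a set $S\subseteq[n]$ such that the projection of $Z$ to $\R^S$ contains a translate of $[0,\gamma]^S$. The $\gamma$-dimension of a game is that of $Z=\operatorname{conv}\{u(\va):\va\in[m]^n\}$.
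\end{definition}

\begin{lemma}\label{lem:cube}
Let $\tau\in\R^S$. If for each $\sigma\in\{\pm1\}^S$ some $z\in Z$ satisfies $\sigma_i(z_i-\tau_i)\ge\gamma/2$ for all $i\in S$, then $|S|\le\dim_\gamma(Z)$.
\end{lemma}

The lemmas of this section are standard. Appendix~\ref{app} contains their proofs.

\subsection{Basic Background on Probability}

Under a product distribution $x$, every $f:[m]^n\to\R$ has an orthogonal decomposition $f=\sum_{S\subseteq[n]}f_S$. Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. In particular $f_{\{j\}}(b)=f(b,x_{-j})-f(x)$, and
\begin{equation}\label{eq:bessel}
\sum_{j}\sum_{b}x_j(b)\,f_{\{j\}}(b)^2\le\Var_{\va\sim x}f(\va).
\end{equation}

\begin{lemma}\label{lem:var}
Let $X_1,\dots,X_n$ be independent random mixed strategies with $\E X_j=x_j$ and $\Pr[X_j\ne x_j]\le\rho\le1$. For $f:[m]^n\to[0,1]$ we have $\E f(X)=f(x)$ and $\Var f(X)\le\rho/4$.
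\end{lemma}

The next lemma is Hoeffding's argument for $U$-statistics~\cite{Hoeffding}; compare~\cite{BBP}.

\begin{lemma}\label{lem:emp}
Let $\mu=\prod_j\mu_j$ be a finite product distribution and let $f$ take values in $[0,1]$. Draw $s$ samples from each $\mu_j$, all independently, and let $F$ be the mean of $f$ under the product of the empirical distributions. Then $\E e^{\lambda sF}\le(\E_\mu e^{\lambda f})^s$ for all $\lambda\in\R$. Hence $\Pr[|F-\E_\mu f|>\delta]\le2e^{-2s\delta^2}$.
\end{lemma}

We write $\nu$ for the uniform distribution on $[m]$ and $\KL$ for relative entropy, with natural logarithms. Uniform samples can stand in for samples from any distribution of small relative entropy; see also~\cite{CD}.

\begin{lemma}\label{lem:rej}
Let $\KL(\mu\|\nu^n)\le\kappa$, $0<\delta\le1$ and $R=\lceil e^{4(\kappa+1)/\delta}\rceil$. Rejection sampling selects, from $4Rr$ independent uniform profiles, a subsequence of independent samples from a distribution within total variation distance $\delta/4$ of $\mu$. It selects fewer than $r$ profiles with probability at most $e^{-r/4}$.
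\end{lemma}

\section{The Complexity of Games of Given Dimension}

The argument is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:pivot} bounds the number of players with strong incentives. This already gives the deterministic scheme of Section~\ref{sec:det}.
\item Section~\ref{sec:list} builds a short list of candidates for the set of non-uniform players. Sections~\ref{sec:few} and~\ref{sec:many} search this list, for few and for many actions respectively.
\item Section~\ref{sec:lower} proves the lower bound and the characterization.
\end{itemize}
Until Section~\ref{sec:lower}, we fix a game of $\gamma$-dimension at most $d$, where $d\ge1$ is an integer, and a number $\delta\le1/2$ whose inverse is a positive integer. The algorithms are given $\gamma$, $d$ and $\delta$. Put
\[
\theta=(1-1/m)\gamma,\qquad K=192d/\delta^3,\qquad L=mK.
\]
Each algorithm will return a $(\theta+12\delta)$-NE. The theorems then follow by rescaling $\delta$.

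\subsection{From Low Dimension to Sparse Equilibria}\label{sec:pivot}

The upper bounds use the dimension only through the following theorem. Inequalities between strategies are coordinatewise.

\begin{theorem}[Few Pivotal Players]\label{thm:pivot}
Let $x$ be a mixed profile and $p\in[0,1]^n$. Suppose that each player with $p_i>0$ has mixed strategies $x_i^+,x_i^-$ such that
\[
x_i\ge\tfrac{p_i}{2}(x_i^++x_i^-)\qquad\text{and}\qquad u_i(x_i^+,x_{-i})-u_i(x_i^-,x_{-i})\ge\gamma+\delta.
\]
Then $\sum_ip_i\le192d/\delta^2$.
\end{theorem}

\begin{proof}
Write $x_i=\frac{p_i}{2}(x_i^++x_i^-)+(1-p_i)x_i^0$ for a mixed strategy $x_i^0$, and set $x_i^*=x_i$ and $\rho=\delta^2/16$. Independently give each player a label $+,-,0,*$, with respective probabilities
\[
\rho p_i/2,\qquad\rho p_i/2,\qquad\rho(1-p_i),\qquad1-\rho.
\]
Let $X_i$ be the strategy with that label. These strategies satisfy the hypotheses of Lemma~\ref{lem:var}. Let $I$ be the set of players labelled $+$ or $-$, and let
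\[
B=\{i\in I:|u_i(X)-u_i(X_i,x_{-i})|>\delta/2\}.
\]
Given that $i$ has label $+$, or that it has label $-$, Lemma~\ref{lem:var} and Chebyshev's inequality show that $i\in B$ with probability at most $\rho/\delta^2$. Therefore
\begin{equation}\label{eq:bad}
\E|B|\le\E|I|/16.
\end{equation}

Now condition on $I$ and on all labels outside $I$, and let $k=|I|$. The labels in $I$ form a uniform vector $\sigma\in\{\pm1\}^I$, which determines $X$ and $B=B(\sigma)$. Let $\tau_i$ be the midpoint of $u_i(x_i^+,x_{-i})$ and $u_i(x_i^-,x_{-i})$. The vector $u(X)$ lies in $Z$, and
\[
\sigma_i(u_i(X)-\tau_i)\ge\gamma/2\qquad\text{for all }i\in I\setminus B(\sigma).
\]
Fix $B_0\subseteq I$ and restrict the vectors $\sigma$ with $B(\sigma)=B_0$ to $I\setminus B_0$. By Lemma~\ref{lem:cube}, the restrictions form a class of VC dimension at most $d$. By the Sauer--Shelah lemma, there are at most $\sum_{j\le d}\binom kj\le8^d(9/8)^k$ of them. Each has at most $2^{|B_0|}$ extensions to $I$. Hence
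\[
\sum_\sigma16^{-|B(\sigma)|}\le8^d(9/8)^k\sum_{B_0\subseteq I}8^{-|B_0|}=8^d(9/8)^{2k}\le2^{3d+k/2}.
\]
By Jensen's inequality the left side is at least $2^{k-4\E_\sigma|B|}$, so $k\le8\E_\sigma|B|+6d$. Removing the conditioning and using~\eqref{eq:bad} gives $\E|I|\le12d$. Since $\E|I|=\rho\sum_ip_i$, the theorem follows.
\end{proof}

We measure incentives relative to uniform play. Define
\[
g_{i,b}(x)=u_i(b,x_{-i})-u_i(\nu,x_{-i}),\qquad g_i(x)=\max_bg_{i,b}(x),\qquad P_j(x)=\{i:g_i(x)\ge\theta+j\delta\}.
\]
The regret of $i$ equals $g_i(x)-\sum_bx_i(b)g_{i,b}(x)$, which is $g_i(x)$ when $x_i=\nu$. Let $\nu^{-b}$ be uniform on $[m]\setminus\{b\}$. Since $g_{i,b}(x)=(1-1/m)(u_i(b,x_{-i})-u_i(\nu^{-b},x_{-i}))$,
\begin{equation}\label{eq:stake}
g_{i,b}(x)\ge\theta+\delta\quad\Longrightarrow\quad u_i(b,x_{-i})-u_i(\nu^{-b},x_{-i})\ge\gamma+\delta.
\end{equation}
Call $x$ \emph{trembling} if $x_i=(1-\delta)\hat x_i+\delta\nu$ for all $i$, for some mixed profile $\hat x$. When $\hat x$ is the pure profile $\va$, we denote this trembling profile by $\tilde{\va}$.

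\begin{lemma}\label{lem:count}
Let $x$ be trembling. Then (i) $|P_1(x)|\le L$, and (ii) if $j\ge1$ and $i\in P_{j+1}(x)$, then $\Pr_{\va\sim\hat x}[i\in P_j(\tilde{\va})]\ge\delta$.
\end{lemma}

\begin{proof}
For (i), apply Theorem~\ref{thm:pivot} with $p_i=\delta/m$ on $P_1(x)$ and $p_i=0$ elsewhere. Take $x_i^+$ to be a best response $b$ and $x_i^-=\nu^{-b}$, and use~\eqref{eq:stake}. For (ii), multilinearity gives $g_{i,b}(x)=\E_{\va\sim\hat x}\,g_{i,b}(\tilde{\va})$. As $g_i\le1$, we get $g_i(x)\le\E g_i(\tilde{\va})\le\theta+j\delta+\Pr[i\in P_j(\tilde{\va})]$.
\end{proof}

To obtain a sparse equilibrium, we charge a fee for departing from uniform play. Let $W=\{w\in\R^m_{\ge0}:\|w\|_1\le1\}$. For $\omega\in W^n$, let $x(\omega)$ be the trembling profile with $\hat x_i=(1-\|\omega_i\|_1)\nu+\omega_i$. By convexity, both $\hat x$ and $x(\omega)$ have relative entropy at most $\|\omega\|_1\ln m$ with respect to $\nu^n$, where $\|\omega\|_1=\sum_i\|\omega_i\|_1$.

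\begin{lemma}[Sparse Equilibria]\label{lem:fee}
For every $J\subseteq[n]$ there is $\omega\in W^n$, vanishing outside $J$, such that $x=x(\omega)$ has the following properties.
\begin{enumerate}
\item[(i)] If $\omega_i(b)>0$, then $b$ is a best response to $x_{-i}$ and $i\in P_4(x)$.
\item[(ii)] If $i\in J$ and $g_i(x)>\theta+4\delta$, then $\|\omega_i\|_1=1$.
\item[(iii)] Every player in $J$ has regret at most $\theta+4\delta$.
\item[(iv)] At most $L$ players have $\omega_i\ne0$, and $\|\omega\|_1\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each $i\in J$ choose $\omega_i\in W$ to maximize $\sum_b\omega_i(b)(g_{i,b}(x(\omega))-\theta-4\delta)$. This objective is continuous, and linear in $\omega_i$, so Kakutani's theorem gives an equilibrium. Optimality implies (i) and (ii). If $g_i(x)>\theta+4\delta$, then $i\in J$ best responds with probability at least $1-\delta$. Otherwise $x_i$ is a mixture of $\nu$ and best responses, so its regret is at most $g_i(x)$. This proves (iii).

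The first part of (iv) follows from (i) and Lemma~\ref{lem:count}. For the second, set $p_i=\delta\|\omega_i\|_1$. When $p_i>0$, let $x_i^+=\omega_i/\|\omega_i\|_1$ and $x_i^-=\sum_bx_i^+(b)\nu^{-b}$. As $x_i^-\le2\nu$, we have $\frac{p_i}{2}(x_i^++x_i^-)\le(1-\delta)\omega_i+\delta\nu\le x_i$. By~\eqref{eq:stake}, Theorem~\ref{thm:pivot} applies and gives $\delta\|\omega\|_1\le192d/\delta^2$.
\end{proof}

\subsection{A Deterministic Approximation Scheme}\label{sec:det}

\begin{theorem}\label{thm:det}
Under Assumption~\ref{ass:exp}, a $((1-1/m)\gamma+\delta)$-NE of a game of $\gamma$-dimension at most $d$ can be computed deterministically in time $2^{d^2\poly(m/\delta)}\poly(|\mathcal I|)$, with $2^{d^2\poly(m/\delta)}n$ evaluations of expected payoffs.
\end{theorem}

\begin{proof}
A \emph{grid profile on $T$} is a trembling profile that is uniform outside $T$ and in which the entries of $\hat x_i$, for $i\in T$, are multiples of $\delta/(mL)$. Start with $J=\emptyset$. While there is an unvisited grid profile $x$ on some $T\subseteq J$ with $|T|\le L$, visit it: compute all $g_{i,b}(x)$ and add $P_2(x)$ to $J$. At the end, return the visited profile whose largest regret is smallest.

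Every visited profile satisfies $\hat x(\va)\le m^L\nu^n(\va)$ for all $\va$. By Lemma~\ref{lem:count}(ii), every $i$ that enters $J$ therefore satisfies $\Pr_{\va\sim\nu^n}[i\in P_1(\tilde{\va})]\ge\delta m^{-L}$. By Lemma~\ref{lem:count}(i), these probabilities sum to at most $L$. Thus $|J|\le Lm^L/\delta$, and at most $(|J|+1)^L(mL/\delta+1)^{mL}=2^{d^2\poly(m/\delta)}$ profiles are visited.

Apply Lemma~\ref{lem:fee} to the final set $J$. Round the strategies of the at most $L$ players with $\omega_i\ne0$ to the grid, moving each by at most $\delta/L$ in total variation. The resulting profile $x'$ was visited. Rounding changes regrets by at most $2\delta$, so players in $J$ have regret at most $\theta+6\delta$ at $x'$. The other players are uniform and lie outside $P_2(x')$, so their regret is below $\theta+2\delta$.
\end{proof}

\subsection{Listing the Possible Supports}\label{sec:list}

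For an exponent linear in $d$, we need a much shorter list of sets $T$. Say that $T\subseteq[n]$ is \emph{covered} by sets $Q_1,\dots,Q_M$ if some distribution on indices $\ell\in[M]$ satisfies $\Pr_\ell[i\in Q_\ell]\ge\delta/2$ for every $i\in T$. The following count is a variant of Shearer's entropy argument~\cite{CGFS} in which the covering distribution may depend on $T$.

\begin{lemma}\label{lem:entropy}
Sets $Q_1,\dots,Q_M$ of size at most $L$ cover at most
\[
N=(t+1)\left(M\binom{L+t}{t}\right)^{2/\delta}
\]
sets of size at most $t$.
\end{lemma}

\begin{proof}
Fix $k\le t$ for which covered sets of size $k$ exist, and let $T=\{T_1<\dots<T_k\}$ be uniform among them. Draw $\ell$ from a covering distribution for $T$. Let $Y$ record $\ell$, the set $T\cap Q_\ell$, and the set of positions $\{j:T_j\in Q_\ell\}$. Then $Y$ takes at most $M\sum_h\binom Lh\binom kh=M\binom{L+k}{k}$ values.

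Let $\pi_j$ be the conditional law of $T_j$ given $T_{<j}$. The mutual information $I(T_j;Y\mid T_{<j})$ is the expected relative entropy, with respect to $\pi_j$, of the law of $T_j$ given $(T_{<j},Y)$. This relative entropy is always nonnegative. When $T_j\in Q_\ell$, the value of $Y$ determines $T_j$, and the relative entropy equals $\ln(1/\pi_j(T_j))$. For every value of $T$, this event has probability at least $\delta/2$. Hence $I(T_j;Y\mid T_{<j})\ge\frac\delta2H(T_j\mid T_{<j})$. Summing over $j$,
\[
\tfrac\delta2H(T)\le I(T;Y)\le\ln\left(M\tbinom{L+k}{k}\right).
\]
The number of covered $k$-sets is $e^{H(T)}$. Summing over $k$ completes the proof.
\end{proof}

The sets that we need are covered by the sets of strongly motivated players at a small number of \emph{uniformly random} profiles.

\begin{lemma}\label{lem:cover}
For each $\kappa\ge K\ln m$ there is $M=e^{O(\kappa/\delta)}$ with the following property. Let $x$ be any fixed trembling profile with $\KL(\hat x\|\nu^n)\le\kappa$, and let $\va^1,\dots,\va^M$ be independent and uniform. With probability at least $0.99$, the set $P_4(x)$ is covered by $P_3(\tilde{\va}^1),\dots,P_3(\tilde{\va}^M)$.
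\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rej} to $\mu=\hat x$ with $r=\lceil8\delta^{-2}\ln(200L)\rceil$ and $M=4Rr$. Except with probability $1/200$, at least $r$ profiles are selected. By Lemma~\ref{lem:count}(ii), each $i\in P_4(x)$ belongs to $P_3(\tilde{\va})$ with probability at least $3\delta/4$ for a selected profile $\va$. By Hoeffding's inequality, it does so for at least a $\delta/2$ fraction of the first $r$ selected profiles, except with probability $e^{-r\delta^2/8}\le1/(200L)$. Take a union bound over the at most $L$ players in $P_4(x)$.
\end{proof}

\paragraph{Estimating and testing.}
The randomized algorithms estimate the numbers $g_{i,b}(x)$ by sampling $\va\sim x$ and querying all its unilateral deviations. If $H$ profiles are considered in total, then $O(\delta^{-2}\log(nmH))$ samples for each make all estimates accurate to within $\delta$, with probability at least $0.99$. A profile \emph{passes the test} if all its estimated regrets are at most $\theta+10\delta$. When the estimates are accurate, every $(\theta+8\delta)$-NE passes, and every profile that passes is a $(\theta+12\delta)$-NE.

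\paragraph{The procedure $\textsc{List}(\kappa,t)$.}
Draw $\va^1,\dots,\va^M$ as in Lemma~\ref{lem:cover}. Let $Q_\ell$ contain the players whose estimated $g_i(\tilde{\va}^\ell)$ is at least $\theta+2\delta$. Abort if some $|Q_\ell|>L$. Otherwise return all sets of size at most $t$ that are covered by $Q_1,\dots,Q_M$.

When the estimates are accurate, $P_3(\tilde{\va}^\ell)\subseteq Q_\ell\subseteq P_1(\tilde{\va}^\ell)$. The procedure then does not abort, and it lists every set of size at most $t$ that is covered by the sets $P_3(\tilde{\va}^\ell)$. Whether a set is covered can be decided by linear programming, and subsets of covered sets are covered. The list can therefore be generated by adding one player at a time. By Lemma~\ref{lem:entropy}, this takes time $\poly(N,n)$.

\subsection{The Volume of Approximate Equilibria and the Main Algorithm}\label{sec:few}

A sufficiently fine grid on a listed set would still have more than $2^{O(d)}$ points, so we sample instead. Let $\beta=\delta^{-1}\ln(m/\delta)$. For $v\in[0,1]^{n\times m}$, define the trembling profile $\Phi(v)$ by
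\[
\Phi(v)_i(b)=(1-\delta)\frac{e^{\beta v_{i,b}}}{\sum_{b'}e^{\beta v_{i,b'}}}+\frac\delta m.
\]
A player whose row of $v$ is zero plays $\nu$.

\begin{algorithm}[ht]
\caption{\textsc{ListAndSample}}\label{alg:main}
\begin{algorithmic}[1]
\State $\mathcal T\gets\textsc{List}(L\ln m,L)$, and let $N$ be the bound of Lemma~\ref{lem:entropy}
\State $\alpha\gets\frac1{2N}\bigl(\frac{\delta}{2(1+\beta)}\bigr)^{mL}$
\For{each $T\in\mathcal T$ and each $E\subseteq T\times[m]$, repeated $\lceil5/\alpha\rceil$ times,}
\State Draw $v$ uniformly from $[0,1]^E$, with all other coordinates zero
\State \textbf{if} $\Phi(v)$ passes the test \textbf{then return} $\Phi(v)$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm needs only $O(\log(L/\delta))$ bits of each coordinate of $v$. From these it computes a rational profile whose total variation distances from $\Phi(v)$, summed over the players, are at most $\delta$. It uses that profile in place of $\Phi(v)$, which changes regrets by at most $2\delta$.

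\begin{theorem}[Main Upper Bound]\label{thm:main}
A $((1-1/m)\gamma+\delta)$-NE of a game of $\gamma$-dimension at most $d$ can be computed from payoff queries in randomized time $2^{d\cdot\poly(m/\delta)}\poly(n)$.
\end{theorem}

\begin{proof}
In Algorithm~\ref{alg:main} we have $\ln N=O(\delta^{-2}L\ln m)$ and $\ln(1/\alpha)=d\cdot\poly(m/\delta)$, which gives the running time. For correctness, we consider a family of perturbed equilibrium conditions. Given $c\in[0,\delta]^{n\times m}$, call $v\in[0,1]^{n\times m}$ a \emph{solution for $c$} if
\begin{equation}\label{eq:fix}
v_{i,b}=\max\{0,\;g_{i,b}(\Phi(v))+c_{i,b}-\theta-5\delta\}\qquad\text{for all }i,b.
\end{equation}
The right side is continuous in $v$ and lies in $[0,1]$, so every $c$ has a solution by Brouwer's theorem.

\emph{Step 1: if $v$ is a solution, then $x=\Phi(v)$ is a $(\theta+6\delta)$-NE.}
Fix $i$ and let $v^*=\max_bv_{i,b}$. By~\eqref{eq:fix}, $g_i(x)\le v^*+\theta+5\delta$. The strategy $x_i$ is a multiple of $\nu$ plus nonnegative weights on the actions with $v_{i,b}>0$, and these actions have $g_{i,b}(x)>0$. So the regret is at most $g_i(x)$, which settles the case $v^*\le\delta$. If $v^*>\delta$, then every action with $v_{i,b}>v^*-\delta$ has $g_{i,b}(x)\ge v_{i,b}+\theta+4\delta\ge g_i(x)-2\delta$. The remaining actions have total probability at most $me^{-\beta\delta}+\delta=2\delta$. The regret is then at most $4\delta$.

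\emph{Step 2: one listed support serves many perturbations.}
For $E\subseteq[n]\times[m]$, consider the pairs $(c,v)$ in which $v$ is a solution for $c$ with support exactly $E$. Let $C_E$ be the set of $c$ that occur, and let $A_E\subseteq[0,1]^E$ be the set of $v$ that occur. Both are countable unions of compact sets, hence measurable.

Fix $c$ and a solution $v$. Let $x=\Phi(v)$, and let $T$ be the set of players with nonzero rows. By~\eqref{eq:fix}, $T\subseteq P_4(x)$. Thus $|T|\le L$ and $\KL(\hat x\|\nu^n)\le L\ln m$. By Lemma~\ref{lem:cover}, the sets $P_3(\tilde{\va}^\ell)$ cover $T$ with probability at least $0.99$. Average over $c$ and apply Markov's inequality. With probability at least $0.98$, at least half of all $c$ have a solution whose set $T$ is covered in this way.

Assume this event, and assume that the estimates are accurate. The algorithm considers at most $2^{mL}N$ sets $E$, so one of them satisfies
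\begin{equation}\label{eq:popular}
\Pr_c[c\in C_E]\ge\frac1{2^{mL+1}N},
\end{equation}
where $c$ is uniform. Fix this $E$. If $E=\emptyset$, then $v=0$ is a solution and the algorithm tests it. Assume from now on that $E\ne\emptyset$.

\emph{Step 3: the set $A_E$ has volume at least $\alpha$.}
Define a smooth map $\Psi:[0,1]^E\to\R^E$ by
\[
\Psi(v)_{i,b}=v_{i,b}-g_{i,b}(\Phi(v))+\theta+5\delta.
\]
By~\eqref{eq:fix}, $\Psi(A_E)$ contains the projection of $C_E$ to $\R^E$. So~\eqref{eq:popular} gives
\begin{equation}\label{eq:image}
\vol\Psi(A_E)\ge\frac{\delta^{|E|}}{2^{mL+1}N}.
\end{equation}
We next bound the Jacobian of $\Psi$. Let $f$ be one of the functions $g_{i,b}$, and decompose it under $x=\Phi(v)$. Differentiation gives
\[
\frac{\partial f(\Phi(v))}{\partial v_{j,b'}}=(1-\delta)\,\beta\,\hat x_j(b')\bigl(f_{\{j\}}(b')-\E_{\hat x_j}f_{\{j\}}\bigr).
\]
We have $\hat x_j(b')\le1$ and $(1-\delta)\hat x_j\le x_j$, and a variance is at most a second moment. Therefore
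\[
\|\nabla_vf(\Phi(v))\|_2^2\le\beta^2\sum_j\sum_{b'}x_j(b')f_{\{j\}}(b')^2\le\beta^2,
\]
where the last step uses~\eqref{eq:bessel} and $|f|\le1$. Every row of $D\Psi$ thus has Euclidean norm at most $1+\beta$, whatever the size of $E$. By the area formula and Hadamard's inequality,
\[
\vol\Psi(A_E)\le\int_{A_E}|\det D\Psi|\le(1+\beta)^{|E|}\vol A_E.
\]
Together with~\eqref{eq:image} and $|E|\le mL$, this yields $\vol A_E\ge\alpha$.

Consequently, some sample for this $E$ falls in $A_E$, except with probability $e^{-5}$. By Step 1 the rounded profile is a $(\theta+8\delta)$-NE, so it passes the test. The total failure probability is at most $0.02+0.01+e^{-5}<0.1$.
\end{proof}

\subsection{Large Action Sets}\label{sec:many}

The bound $L$ grows with $m$, but the bound $\|\omega\|_1\le K$ does not. We use the latter to sparsify the equilibrium. Some care is needed to control all $n$ players with a number of samples that does not depend on $n$.

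\begin{lemma}\label{lem:sparsify}
Let $\omega$ be given by Lemma~\ref{lem:fee} with $J=[n]$, and let $s=\lceil\delta^{-2}\ln(40mL/\delta)\rceil$. There is $\omega'\in W^n$ such that $x(\omega')$ is a $(\theta+6\delta)$-NE, the support of $\omega'$ is contained in that of $\omega$, its entries are multiples of $1/s$, and $\|\omega'\|_1\le4K$.
\end{lemma}

\begin{proof}
Independently for each $i$, let $\xi_i\in W$ be the $b$th unit vector with probability $\omega_i(b)$, and zero with the remaining probability. Let $\omega'$ be the average of $s$ independent copies of $\xi$. Write $x=x(\omega)$ and $x'=x(\omega')$. By Markov's inequality, $\|\omega'\|_1\le4K$ with probability at least $3/4$.

Let $q_i=\Pr[i\in P_1(x(\xi))]$. Lemma~\ref{lem:count}(i) gives $\sum_iq_i\le L$. Call $i$ \emph{heavy} if $q_i>\delta/4$, and \emph{light} otherwise. There are at most $4L/\delta$ heavy players.

For a heavy player, Lemma~\ref{lem:emp} gives $|u_i(b,x'_{-i})-u_i(b,x_{-i})|\le\delta$ for all $b$, except with probability $2me^{-2s\delta^2}$. The vector $\omega_i'$ is supported on best responses to $x_{-i}$, and it has mass one whenever $\omega_i$ does. As in Lemma~\ref{lem:fee}(iii), $x_i'$ has regret at most $\theta+4\delta$ against $x_{-i}$. Its regret against $x'_{-i}$ is then at most $\theta+6\delta$.

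For a light player, let $F_i$ be the probability of the event $i\in P_1(x(\xi))$ under the product of the empirical distributions. As in Lemma~\ref{lem:count}(ii),
\[
g_i(x)\le\theta+\delta+q_i\qquad\text{and}\qquad g_i(x')\le\theta+\delta+F_i.
\]
The first inequality forces $\omega_i=0$, so $x'_i=\nu$. By the second, it suffices to have $F_i<\delta$. Lemma~\ref{lem:emp} gives $\E e^{sF_i}\le e^{2sq_i}$. Markov's inequality for $e^{sF_i}-1$, followed by convexity in $q_i\in[0,\delta/4]$, yields
\[
\Pr[F_i\ge\delta]\le\frac{e^{2sq_i}-1}{e^{s\delta}-1}\le\frac{4q_i}{\delta}\cdot\frac{e^{s\delta/2}-1}{e^{s\delta}-1}\le\frac{4q_i}{\delta}e^{-s\delta/2}.
\]
Summed over all players, the failure probabilities are at most $\frac{4L}\delta(2me^{-2s\delta^2}+e^{-s\delta/2})\le1/4$. So a suitable $\omega'$ exists.
\end{proof}

\begin{theorem}\label{thm:many}
A $((1-1/m)\gamma+\delta)$-NE of a game of $\gamma$-dimension at most $d$ can be computed in randomized time $m^{O(d\delta^{-6}\log(dm/\delta))}\poly(n)$, with $m^{O(d/\delta^4)}n\log n$ payoff queries.
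\end{theorem}

\begin{proof}
Put $t=4Ks$ and run $\textsc{List}(K\ln m,t)$. For each listed $T$, test $x(\omega')$ for every $\omega'\in W^n$ that vanishes outside $T$, has entries in $\frac1s\mathbb Z$, and satisfies $\|\omega'\|_1\le4K$. Return a profile that passes.

For the vector $\omega'$ of Lemma~\ref{lem:sparsify}, the players with $\omega'_i\ne0$ form a subset of $P_4(x(\omega))$ of size at most $t$. By Lemma~\ref{lem:cover}, this set is listed and $x(\omega')$ passes, with all estimates accurate, with probability at least $0.98$. Each $T$ leads to at most $\binom{tm+t}{t}\le(e(m+1))^t$ tests. The same bound holds for $\binom{L+t}{t}$, since $L\le tm$. Thus $N$ and the number $H$ of tests are both $m^{O(t/\delta)}$, which gives the running time.

The procedure \textsc{List} makes estimates at $M=m^{O(d/\delta^4)}$ profiles, which is within the query bound. For the tests we use one shared sample. Every tested profile has relative entropy at most $\kappa=4K\ln m$ with respect to $\nu^n$. Take $R$ from Lemma~\ref{lem:rej} and $r=O(\delta^{-2}\log(nmH))$. Draw $4Rr$ fresh uniform profiles and query all their unilateral deviations. For each test, obtain $r$ samples from these by rejection sampling. The bias of each estimate is at most $\delta/2$. By Hoeffding's inequality and a union bound, all sampling errors are at most $\delta/2$ with the required probability. This uses $4Rrnm=m^{O(d/\delta^4)}n\log n$ queries.
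\end{proof}

\begin{corollary}[Team Games]\label{cor:teams}
Consider a $k$-team game with $n$ players, $m$ actions each, and payoffs in $[0,1]$. Under Assumption~\ref{ass:exp}, an $\epsilon$-NE can be computed deterministically in time $2^{\poly(km/\epsilon)}\poly(|\mathcal I|)$, with $2^{\poly(km/\epsilon)}n$ evaluations of expected payoffs. It can also be computed in randomized time $m^{\poly(k/\epsilon)\log m}\poly(n)$ with $m^{O(k/\epsilon^4)}n\log n$ payoff queries.
\end{corollary}

\begin{proof}
The set $Z$ lies in a subspace of dimension at most $k$, so $\dim_\gamma(Z)\le k$ for all $\gamma$. Apply Theorems~\ref{thm:det} and~\ref{thm:many} with $\gamma=\delta=1/\lceil2/\epsilon\rceil$.
\end{proof}

\subsection{The Lower Bound and the Characterization}\label{sec:lower}

We start from the known bound for unrestricted games.

\begin{theorem}[\cite{Rub16,BR}]\label{thm:known}
There is a constant $\epsilon_0\in(0,1)$ such that any randomized algorithm that finds, with probability at least $2/3$, an $\epsilon_0$-NE of every $k$-player two-action game with payoffs in $[0,1]$ makes $2^{\Omega(k)}$ payoff queries.
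\end{theorem}

In~\cite[Theorem 2.2]{BR} the bound is proved for communication. It implies the bound for queries, because a query can be answered with $O(k)$ bits of communication after rounding payoffs to constant precision.

\begin{theorem}[Lower Bound]\label{thm:lower}
For each $\eta\in(0,1/2)$ there are $c_\eta,d_\eta>0$ with the following property. Let $Z\subseteq[0,1]^n$ be compact and convex, with $d=\dim_\gamma(Z)\ge d_\eta$. Any randomized algorithm that finds a $(1/2-\eta)\gamma$-NE of every two-action game with payoff vectors in $Z$ makes at least $2^{c_\eta d}$ queries.
\end{theorem}

\begin{proof}
Let $q=\lceil32/(\eta\epsilon_0^2)\rceil$, let $r$ be the least odd integer with $e^{-r\eta^2/2}\le\epsilon_0$, and let $k=\lfloor d/(qr)\rfloor$. Take a $k$-player game $G$ with actions $\{0,1\}$. Let $D_j:\{0,1\}^k\to[-1,1]$ be the advantage of action $1$ over action $0$ for player $j$. It does not depend on coordinate $j$.

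\emph{Construction.}
Choose a set $S$ of $d$ players, a vector $\tau\in\R^S$, and points $z^\chi\in Z$ for $\chi\in\{0,1\}^S$, such that $z^\chi_i=\tau_i+\gamma\chi_i$ for $i\in S$. Name $kqr$ of the players in $S$ by the triples $(j,h,\ell)\in[k]\times[q]\times[r]$. Given a pure profile, let $y_{j,h}$ be the majority action of the $r$ players $(j,h,\cdot)$, and let $Y_j=\frac1q\sum_hy_{j,h}$. We regard $Y$ as a mixed profile of $G$.

Draw $\pi^1,\dots,\pi^R\in[q]^k$ uniformly and independently, once and for all, and define
\[
\hat D_j=\frac1R\sum_{e=1}^RD_j\bigl(y_{1,\pi^e_1},\dots,y_{k,\pi^e_k}\bigr).
\]
For a fixed table $(y_{j,h})$, each summand has mean $D_j(Y)$. Take $R=O(kq/\epsilon_0^2)$. By Hoeffding's inequality and a union bound, with probability at least $0.99$,
\begin{equation}\label{eq:seed}
|\hat D_j-D_j(Y)|\le\epsilon_0/4\qquad\text{for all $j$ and all $2^{kq}$ tables}.
\end{equation}
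The \emph{target} of the players $(j,\cdot,\cdot)$ is $1$ if $\hat D_j>0$, and $0$ otherwise. It does not depend on their own actions. Set $\chi_i=1$ for each named player who plays its target, and $\chi_i=0$ for all other $i\in S$. The payoff vector of the new game is $z^\chi$. A query to the new game can be answered with $2kR$ queries to $G$.

\emph{Decoding.}
Assume~\eqref{eq:seed}, and let the players follow a $(1/2-\eta)\gamma$-NE. We claim that $\bar y=\E Y$ is an $\epsilon_0$-NE of $G$. All the bits $y_{j,h}$ are independent. Hence the $Y_j$ are independent, and $\Var Y_j\le\bar y_j(1-\bar y_j)/q$ by concavity. Expand $D_j(Y)=\sum_{A\subseteq[k]}\lambda_A\prod_{j'\in A}(Y_{j'}-\bar y_{j'})$. By orthogonality,
\[
\Var D_j(Y)=\sum_{A\ne\emptyset}\lambda_A^2\prod_{j'\in A}\Var Y_{j'}\le\frac1q\Var_{\va\sim\bar y}D_j(\va)\le\frac1q.
\]
If $|D_j(\bar y)|\le\epsilon_0/2$, then $j$ has regret at most $\epsilon_0/2$. Suppose that $D_j(\bar y)>\epsilon_0/2$; the remaining case is symmetric. By~\eqref{eq:seed} and Chebyshev's inequality, the target is $0$ with probability at most $16/(q\epsilon_0^2)\le\eta/2$. Each player $(j,h,\ell)$ thus prefers action $1$ by at least $(1-\eta)\gamma$, and so plays $0$ with probability at most
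\[
\frac{1/2-\eta}{1-\eta}\le\frac12-\frac\eta2.
\]
By Hoeffding's inequality, $\Pr[y_{j,h}=0]\le e^{-r\eta^2/2}\le\epsilon_0$ for each $h$. Therefore $\bar y_j\ge1-\epsilon_0$, and $j$ has regret at most $\epsilon_0$. This proves the claim.

Computing $\bar y$ needs no queries. An algorithm with $Q$ queries for games over $Z$ therefore solves $G$ with $2kRQ=O(k^2qQ)$ queries and success probability at least $0.89$. Theorem~\ref{thm:known} completes the proof.
\end{proof}

\begin{corollary}[Characterization]\label{cor:char}
Let $Z_n\subseteq[0,1]^n$ be nonempty, compact and convex, and let
\[
\gamma^*=\inf\{\gamma>0:\dim_\gamma(Z_n)=O(\log n)\}.
\]
Let $\mathcal G_m$ be the class of all $m$-action games, given by payoff queries, whose payoff vectors lie in $Z_n$, where $n$ is the number of players.
\begin{enumerate}
\item[(i)] For fixed $\epsilon>\gamma^*/2$, an $\epsilon$-NE of games in $\mathcal G_2$ can be found in randomized polynomial time. For fixed $0<\epsilon<\gamma^*/2$, polynomially many queries do not suffice.
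\item[(ii)] For each fixed $m\ge2$, the class $\mathcal G_m$ has a randomized PTAS if and only if $\gamma^*=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The dimension is nonincreasing in $\gamma$. If $\epsilon>(1-1/m)\gamma^*$, apply Theorem~\ref{thm:main} with $\gamma$ slightly above $\gamma^*$, a small constant $\delta$, and $d=O(\log n)$. If $\epsilon<\gamma^*/2$, choose $\gamma\in(2\epsilon,\gamma^*)$. Then $\dim_\gamma(Z_n)/\log n$ is unbounded, and Theorem~\ref{thm:lower} excludes every polynomial bound. Duplicating actions extends this lower bound to all $m\ge2$.
\end{proof}

\section{Additional Applications}\label{sec:apps}

Suppose that an arbitrary rule maps each profile to an outcome $o(\va)$, and that payoffs depend only on the outcome. In each setting below, Theorem~\ref{thm:main} gives a randomized PTAS for bounded $m$, whatever the rule. To bound the dimension, note that a cube of side $\gamma$ on $S$ implies
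\begin{equation}\label{eq:rad}
\frac{\gamma|S|}2\le\E_\sigma\max_{\va}\sum_{i\in S}\sigma_i\bigl(u_i(\va)-\tfrac12\bigr)
\end{equation}
for uniformly random signs $\sigma$.

\paragraph{Elections.}
If there are $C$ outcomes, the maximal inequality for subgaussian variables bounds the right side of~\eqref{eq:rad} by $\sqrt{|S|\ln(C)/2}$. Hence $\dim_\gamma\le2\gamma^{-2}\ln C$. Thus polynomially many outcomes, with arbitrary preferences over them, still allow polynomial time.

\paragraph{Single-peaked preferences.}
Let outcomes be real numbers, and let $u_i=f_i\circ o$ with $f_i$ quasiconcave. Write $f_i=\int_0^1\mathbf 1[f_i>\lambda]\,d\lambda$. For each $\lambda$, the sets $\{f_i>\lambda\}$ with $i\in S$ are intervals, so they produce at most $4|S|+1$ membership patterns. The same maximal inequality gives $|S|\le2\gamma^{-2}\ln(4|S|+1)$. The dimension is therefore bounded in terms of $\gamma$ alone.

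\paragraph{Linear preferences.}
Let $u_i(\va)=(1+\langle w_i,o(\va)\rangle)/2$, where $w_i$ and $o(\va)$ lie in the unit ball of a Euclidean space of any dimension. The right side of~\eqref{eq:rad} is at most $\frac12\E\|\sum_{i\in S}\sigma_iw_i\|_2\le\frac12\sqrt{|S|}$. Hence $\dim_\gamma\le\gamma^{-2}$.

\paragraph{Contests.}
Suppose that the players divide a prize, so that $\sum_iu_i(\va)\le B$ for all $\va$. The top corner of a cube shows that $\dim_\gamma\le B/\gamma$. This gives polynomial time whenever $B=O(\log n)$.

\section{Conclusions and Open Problems}

With boundedly many actions and an unrestricted outcome rule, the dimension of the feasible payoff set determines whether Nash equilibria can be approximated efficiently from payoff queries. Team games have constant dimension, so the size of the teams costs only a polynomial factor. Special outcome rules, such as anonymous ones, can of course make games of high dimension tractable as well.

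For two-team zero-sum games with unboundedly many actions, our algorithm makes polynomially many queries at fixed accuracy but takes quasi-polynomial time. We do not decide whether polynomial time is possible; see also~\cite{APSY}. Nor do we determine the exact threshold in Corollary~\ref{cor:char} for $m\ge3$. Our bounds place it between $\gamma^*/2$ and $(1-1/m)\gamma^*$.

Finally, our equilibria put a small probability on poor actions, and the proof depends on this noise.

\begin{question}
Do two-team zero-sum games with two actions per player admit a PTAS for \emph{well-supported} approximate Nash equilibria?
\end{question}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Given $w\in\R^S$, choose $\sigma$ to agree with the signs of $w$. The corresponding $z$ satisfies $\sum_{i\in S}w_i(z_i-\tau_i)\ge\frac\gamma2\|w\|_1$. So no hyperplane strictly separates a point of $\tau+[-\gamma/2,\gamma/2]^S$ from the projection of $Z$. That projection is compact and convex, and hence contains the cube.
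\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
By multilinearity and independence, $\E f(X)=f(x)$ and the variables $f_S(X)$ are pairwise orthogonal. Moreover, $f_S(X)=0$ unless $X_j\ne x_j$ for all $j\in S$, an event of probability at most $\rho^{|S|}$. Conditioned on this event, the $X_j$ remain independent with means $x_j$. Jensen's inequality therefore gives $\E f_S(X)^2\le\rho^{|S|}\E_{\va\sim x}f_S(\va)^2$. Summing over $S\ne\emptyset$ yields $\Var f(X)\le\rho\Var_{\va\sim x}f(\va)\le\rho/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
Index the samples from $\mu_j$ as $\xi_j^h$ with $h\in\mathbb Z_s$. For $\pi\in\mathbb Z_s^n$, let $F_\pi=\frac1s\sum_hf(\xi_1^{h+\pi_1},\dots,\xi_n^{h+\pi_n})$. Each $F_\pi$ is an average of $s$ independent copies of $f$ under $\mu$, and $F$ is the average of the $F_\pi$ over all $\pi$. Convexity of the exponential gives the first claim. The usual proof of Hoeffding's inequality then gives the second.
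\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rej}]
Let $\Lambda(\va)=\mu(\va)/\nu^n(\va)$. Since $\Lambda\ln(1/\Lambda)\le1$, we have $\E_\mu\max\{0,\ln\Lambda\}\le\kappa+1$. Markov's inequality gives $\mu(\Lambda>R)\le\delta/4$. Select a uniform sample $\va$ with probability $\Lambda(\va)/R$ if $\Lambda(\va)\le R$, and discard it otherwise. Selected samples have law $\mu$ conditioned on $\Lambda\le R$, which is within distance $\delta/4$ of $\mu$. Each sample is selected with probability at least $1/(2R)$, so at least $2r$ are selected in expectation. The Chernoff bound finishes the proof.
\end{proof}

\end{document}
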